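# Splitting and Merging Spherical Cauchy Draws: Exact Channels and the Cost in Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A spherical Cauchy draw becomes more informative about its parameter as the sphere grows. We ask whether this information can be moved between spheres exactly, by a randomized map that does not know the parameter. Splitting costs no dimensions. One draw on $\mathbb S^m$ yields independent draws on $\mathbb S^{n_1},\dots,\mathbb S^{n_l}$ if and only if $\sum n_j\le m$. Merging has a sharp positive cost. When the parameter ranges over a $d$-dimensional ball, independent draws on $\mathbb S^{m_1}$ and $\mathbb S^{m_2}$ yield one on $\mathbb S^n$ if and only if $n\le m_1+m_2-\max(1,d-1)$. For $d\le2$ and any number of draws, the criterion is $n-1\le\sum(m_i-1)$. Hence no finite number of circle draws produces one draw on $\mathbb S^2$, although three exceed it in every pairwise Kullback-Leibler divergence. On every higher sphere, with an unrestricted parameter, gaining one dimension takes exactly three draws. The merging channel starts from a stability law of the hyperbolic plane: distributions with radial tail $\cosh^{-\beta}r$ are closed under weighted geodesic averaging, and their exponents add.

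## 1 Introduction

Gaussian observations of a common mean can be divided and recombined at will. One observation splits into independent ones whose precisions add up to its own, and the precision-weighted average puts them back together. It makes no difference whether the information is held in one piece or in many.

For spherical Cauchy laws, dimension acts as a precision. Sablica and Hornik (2025) prove that, at fixed concentration, the Kullback-Leibler (KL) divergence to the uniform law *per intrinsic dimension* increases with the dimension. One draw on $\mathbb S^{m_1+m_2}$ therefore has a larger KL than independent draws on $\mathbb S^{m_1}$ and $\mathbb S^{m_2}$ together. In the other direction, enough small draws have a larger KL than any given large one. Both single spheres and products of spheres serve as latent spaces (Davidson et al., 2019). Can a sample from one actually be converted into a sample from the other?

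The conversion from large to small is possible whenever the dimensions fit. Our main results concern the conversion from small to large. Write $\succeq_d$ for exact convertibility when the unknown parameter lies in a $d$-dimensional ball. We prove

$$
(m_1,m_2)\succeq_d(n)\iff n\le m_1+m_2-\max(1,d-1),
$$

and, for $d\le2$,

$$
(m_1,\dots,m_k)\succeq_d(n)\iff n-1\le\sum_{i=1}^k(m_i-1).
$$

In the second criterion a circle contributes nothing. KL does not detect this, and neither does any finite set of parameter values. The obstruction appears when the concentration is continued to imaginary values.

The constructions are geometric. A draw is equivalent to a noisy point of $d$-dimensional hyperbolic space. For $d=2$, the weighted geodesic mean of two such points has exactly the required law. For $d\ge3$, we choose a random point on their geodesic and then move it perpendicularly. A similar move from the center of an ideal triangle turns three draws on $\mathbb S^{d-1}$ into one on $\mathbb S^d$. The proofs are collected in the Appendix.

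## 2 Related work

The spherical Cauchy family and its Möbius equivariance are due to Kato and McCullagh (2020). Letac (1977) determined the functions of one real observation that preserve the Cauchy family. Those functions transform the parameter. We keep the parameter, allow randomization, and change the number and dimension of the observations.

Exact convertibility is the order of Blackwell (1953). For location families it is governed by convolution factors (Torgersen, 1991). For finitely many parameters and large samples it is governed, generically, by Rényi divergences and their multivariate versions (Mu et al., 2021; Farooq et al., 2024). These results do not give the fixed-sample thresholds above. Analyticity in the parameter is also a known constraint on exact simulation from coins (Nacu and Peres, 2005). Our argument uses the rate at which the continued measures blow up.

The splitting theorem combines known ingredients. Dirichlet averages of uniform directions can be projections of a larger uniform sphere (Le Caër, 2010), and we follow the Stieltjes-transform proof of Letac and Piccioni (2014). Sampling summands given their sum is the device of data thinning (Dharamshi et al., 2025), although our split need not preserve all the information.

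Exact distribution theory in hyperbolic space is available for resultants of hyperboloid variables (Jensen, 1981). Inductive geodesic means satisfy variance bounds and a law of large numbers (Sturm, 2003). We know of no earlier statement of the closure property in Theorem 3, or of the merging thresholds. Table 1 summarizes the conversions.

**Table 1.** Exact conversions with a parameter in $\mathbb B^d$.

| Conversion | Range | Possible exactly when |
|---|---|---|
| $(m)\to(n_1,\dots,n_l)$ | every $d$ | $\sum n_j\le m$ |
| $(m_1,m_2)\to(n)$ | every $d$ | $n\le m_1+m_2-\max(1,d-1)$ |
| $(m_1,\dots,m_k)\to(n)$ | $d\le2$ | $n-1\le\sum(m_i-1)$ |
| $k$ draws on $\mathbb S^{d-1}\to$ one on $\mathbb S^d$ | $d\ge2$ | $d\ge3$ and $k\ge3$ |

## 3 The spherical Cauchy draw as an experiment

### 3.1 Distribution and channels

Fix $d\ge1$ and let $\mathbb B^d$ be the open unit ball. All sphere dimensions are integers $m\ge\max(1,d-1)$, and $\mathbb R^d$ occupies the first $d$ coordinates of $\mathbb R^{m+1}$. For $a\in\mathbb B^d$, the law $P_a^m$ has density

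$$
q_a(x)=\left(\frac{1-\|a\|^2}{\|x-a\|^2}\right)^m
$$

with respect to the uniform probability on $\mathbb S^m$. The case $d=1$ describes a known axis, and $d=m+1$ leaves the parameter unrestricted.

A *channel* is a Markov kernel that does not depend on the parameter. We write $(m_1,\dots,m_k)\succeq_d(n_1,\dots,n_l)$ if some channel maps $\bigotimes_iP_a^{m_i}$ to $\bigotimes_jP_a^{n_j}$ for every $a\in\mathbb B^d$.

### 3.2 Hyperbolic form

Let $\langle y,z\rangle=y_0z_0-\sum_{i=1}^dy_iz_i$ and $\mathbb H^d=\{y:\langle y,y\rangle=1,\ y_0>0\}$. On $\mathbb H^d$, the product $\langle y,z\rangle$ is the hyperbolic cosine of the distance. Represent $a$ by

$$
A=\frac{(1+\|a\|^2,\,2a)}{1-\|a\|^2}\in\mathbb H^d .
$$

For real $m>d-1$, let $Q_A^m$ be the law on $\mathbb H^d$ with density proportional to $\langle A,y\rangle^{-m}$ with respect to volume.

**Lemma 1.** *Let $t$ consist of the first $d$ coordinates of $X\sim P_a^m$. Then $t$ is sufficient. If $m\ge d$, the point $y=(1,t)/\sqrt{1-\|t\|^2}$ has law $Q_A^m$.*

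A draw is thus equivalent to a point scattered isotropically around $A$. When $m=d-1$, it lies on the boundary of $\mathbb H^d$.

## 4 Exact splitting and merging theory

### 4.1 Splitting one draw

**Theorem 2.** *For every $d$, we have $(m)\succeq_d(n_1,\dots,n_l)$ if and only if $\sum_jn_j\le m$.*

When the dimensions add up exactly, the channel samples independent projected uniform vectors, conditioned on a Dirichlet average of them being equal to $t$. By data processing, the weak form of the KL comparison in the Introduction extends to every $f$-divergence and every Rényi divergence.

### 4.2 Geodesic averaging in the hyperbolic plane

For $d=2$ and $Y\sim Q_A^{\beta+1}$, we have $\Pr(\operatorname{dist}(A,Y)>r)=\cosh^{-\beta}r$. The exponent $\beta$ behaves exactly like a Gaussian precision.

**Theorem 3.** *Let $\beta_1,\beta_2>0$ be real, and let $Y_i\sim Q_A^{\beta_i+1}$ be independent points of $\mathbb H^2$. The point a fraction $\beta_2/(\beta_1+\beta_2)$ of the way along the geodesic from $Y_1$ to $Y_2$ has law $Q_A^{\beta_1+\beta_2+1}$.*

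The reason is the identity $\sinh(s_1-s_2)\operatorname{sech}s_1\operatorname{sech}s_2=\tanh s_1-\tanh s_2$. It makes the joint density along the geodesic an exact derivative in the direction that preserves the weighted mean.

**Corollary 4.**

*(a) The inductive mean of $k$ independent $Q_A^{\beta+1}$ points of $\mathbb H^2$, which moves a fraction $1/i$ of the way toward the $i$th point, has law $Q_A^{k\beta+1}$.*

*(b) Let $W_1,W_2$ be independent real $2\times2$ Wishart matrices with scale $\Sigma$ and degrees of freedom $m_1,m_2>1$. Set $\omega=(m_2-1)/(m_1+m_2-2)$. After both are normalized to determinant one, the matrix*

$$
W_1^{1/2}\bigl(W_1^{-1/2}W_2W_1^{-1/2}\bigr)^{\omega}W_1^{1/2}
$$

*has the law of a Wishart matrix with scale $\Sigma$ and $m_1+m_2-1$ degrees of freedom.*

### 4.3 The cost of merging

Geodesic averaging gives up one dimension. The next result shows that no channel does better, and it finds the cost of merging two draws for every $d$.

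**Theorem 5.** *Let $k\ge2$ and $M=\sum_im_i$. Then*

$$
n\le M-(k-1)\max(1,d-1)\ \Longrightarrow\ (m_1,\dots,m_k)\succeq_d(n)\ \Longrightarrow\ n\le M-\max(k-1,d-1).
$$

*The two bounds coincide when $k=2$ or $d\le2$.*

The two necessary costs have different origins. The cost $k-1$ comes from the growth of total variation at imaginary concentrations. The cost $d-1$ comes from draws that disagree. If two draws point confidently in opposite directions, the output must contradict one of them. This happens too often for the tail of a draw on a larger sphere.

### 4.4 An obstruction that KL does not detect

**Proposition 6.** *Let $d=2$.*

*(a) For $a\ne a'$, we have $3\operatorname{KL}(P_a^1\|P_{a'}^1)>\operatorname{KL}(P_a^2\|P_{a'}^2)$.*

*(b) For every finite set of parameters, some finite number of circle draws can be converted exactly into one draw on $\mathbb S^2$.*

*(c) No finite number suffices on $\{\rho e_1:\rho\in I\}$, for any interval $I\subset[0,1)$ of positive length.*

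The gap persists on larger spheres. The Fisher information of $P_a^m$ at $a=0$ is $4m^2/(m+1)$ per coordinate. For large $k$, it would allow $k$ draws to reach dimension about $k\bigl(m-1+\frac1{m+1}\bigr)$. For $d\le2$, the true maximum is $k(m-1)+1$.

### 4.5 Lifting an unrestricted parameter

With an unrestricted parameter, merging two draws on $\mathbb S^{d-1}$ gains nothing. Three draws can do more, because their ideal triangle has a perpendicular direction as soon as $d\ge3$.

**Theorem 7.** *For $d\ge3$, the least number of independent $P_a^{d-1}$ draws that can be converted into one $P_a^d$ draw for all $a\in\mathbb B^d$ is three. For $d=2$, no finite number suffices.*

Together with Theorem 5, this converts $3k$ draws on $\mathbb S^{d-1}$ into one on $\mathbb S^{d-1+k}$ when $d\ge3$. The circle is therefore the only sphere from which higher spheres cannot be reached.

## 5 Discussion

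Splitting a spherical Cauchy draw and merging the pieces always loses dimensions. The resulting thresholds describe the relation between single spheres and products more finely than their KL values do.

Two problems remain. When $k\ge3$ and $d\ge3$, we have not determined the largest reachable dimension, and Theorem 7 shows that repeated pairwise merging need not attain it. We have also not characterized conversions between two general products. Finally, the perpendicular step for $d\ge3$ is obtained as a limit of an explicit recursion, and we have no closed form for its law.

## References

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.

Bustoz, J. and Ismail, M. E. H. (1986). On gamma function inequalities. *Math. Comp.* 47.

Davidson, T. R., Tomczak, J. M. and Gavves, E. (2019). Increasing expressivity of a hyperspherical VAE. NeurIPS Workshop on Bayesian Deep Learning.

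Dharamshi, A., Neufeld, A., Motwani, K., Gao, L. L., Witten, D. and Bien, J. (2025). Generalized data thinning using sufficient statistics. *J. Amer. Statist. Assoc.* 120.

Farooq, M. U., Fritz, T., Haapasalo, E. and Tomamichel, M. (2024). Matrix majorization in large samples. *IEEE Trans. Inform. Theory* 70.

Jensen, J. L. (1981). On the hyperboloid distribution. *Scand. J. Statist.* 8.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* 28.

Kato, S. and McCullagh, P. (2020). Some properties of a Cauchy family on the sphere derived from the Möbius transformations. *Bernoulli* 26.

Le Caër, G. (2010). A Pearson random walk with steps of uniform orientation and Dirichlet distributed lengths. *J. Stat. Phys.* 140.

Letac, G. (1977). Which functions preserve Cauchy laws? *Proc. Amer. Math. Soc.* 67.

Letac, G. and Piccioni, M. (2014). Dirichlet random walks. *J. Appl. Probab.* 51. arXiv:1310.6279.

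Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

NIST Digital Library of Mathematical Functions (DLMF), Chapter 15.

Sablica, L. and Hornik, K. (2025). Spherical Cauchy variational autoencoders: heavy angular tails and exact KL evaluation. arXiv:2506.21278.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

## Appendix A. Proofs

### A.1 Hyperbolic form and splitting

*Proof of Lemma 1.* We have $q_a(x)=\langle A,(1,t)\rangle^{-m}$. Given $t$, the remaining coordinates are therefore uniform on a sphere for every $a$.

Let $\lambda_m$ be the law of $t$ at $a=0$. It is uniform on $\mathbb S^{d-1}$ if $m=d-1$. Otherwise its density is proportional to $(1-\|t\|^2)^{(m-d-1)/2}$. Hyperbolic volume is $(1-\|t\|^2)^{-(d+1)/2}dt$, and $q_a=\langle A,y\rangle^{-m}(1-\|t\|^2)^{-m/2}$. The powers of $1-\|t\|^2$ cancel. ∎

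Two identities are used repeatedly. The normalization of $q_a$ and Lorentz invariance give

$$
\mathbb E\langle A,y+t\rangle^{-m}=1 \tag{1}
$$

for $A,y\in\mathbb H^d$, where $t\sim\lambda_m$ lies in the tangent space at $y$. Second, if $\Delta\sim\operatorname{Dirichlet}(n_1,\dots,n_l)$, $N=\sum n_j$ and $f_j>0$, then

$$
\mathbb E\Bigl(\sum_j\Delta_jf_j\Bigr)^{-N}=\prod_jf_j^{-n_j}. \tag{2}
$$

This is Feynman's formula; see equation (4) in the arXiv version of Letac and Piccioni (2014).

*Proof of Theorem 2.* The supremum of $q_a$ is $\bigl((1+\|a\|)/(1-\|a\|)\bigr)^m$. A channel cannot increase the essential supremum of a likelihood ratio, so $N=\sum n_j\le m$ is necessary.

Suppose $N=m$. Take independent $t_j\sim\lambda_{n_j}$ and $\Delta$ as in (2), and put $T=\sum\Delta_jt_j$. By (1) and (2), $\mathbb E\langle A,(1,T)\rangle^{-m}=1$ for every $A$. Equivalently,

$$
\mathbb E(1-s^\top T)^{-m}=(1-\|s\|^2)^{-m/2},\qquad s\in\mathbb B^d .
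$$

This determines all moments of $T$, so $T\sim\lambda_m$.

Given the observed $t$, sample $(t_1,\dots,t_l)$ from its conditional law given $T=t$. Under the parameter $A$, the density of the output with respect to $\bigotimes\lambda_{n_j}$ is

$$
\mathbb E\bigl[\langle A,(1,T)\rangle^{-m}\mid t_1,\dots,t_l\bigr]=\prod_j\langle A,(1,t_j)\rangle^{-n_j}.
$$

By sufficiency, the $t_j$ can be completed to the required draws.

It remains to show $(m)\succeq_d(m-1)$, and it suffices to treat $d=m$. Given $y\sim Q_A^m$, draw from the spherical Cauchy law on $\mathbb S^{m-1}$ with parameter $y$. Its density at $x$ is $\langle y,\xi\rangle^{-(m-1)}$, where $\xi=(1,x)$.

Write $\xi=\langle A,\xi\rangle(A+u')$ and $y=A\cosh r+u\sinh r$, with unit tangent vectors $u,u'$ at $A$. Then $\langle y,\xi\rangle=\langle A,\xi\rangle(\cosh r-u\cdot u'\sinh r)$. Since $u$ is uniform given $r$, identity (1) shows that the averaged density is $\langle A,\xi\rangle^{-(m-1)}$. ∎

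### A.2 A merging problem on the line

Write $h_m=\operatorname{sech}^m$. Let $\Lambda(\kappa_-,\kappa_+)$ be the law of $\frac12\log(G_-/G_+)$, where $G_\pm$ are independent Gamma variables with shapes $\kappa_\pm/2$. Its density is proportional to

$$
e^{(\kappa_--\kappa_+)s/2}\,h_{(\kappa_-+\kappa_+)/2}(s).
$$

By the standard representation of log-Gamma laws, it is infinitely divisible with no Gaussian part, and its Lévy density at $\pm x$ is

$$
\frac{e^{-\kappa_\pm x}}{x(1-e^{-2x})},\qquad x>0. \tag{3}
$$

Among infinitely divisible laws without Gaussian part, one with a smaller Lévy density can be turned into one with a larger Lévy density by adding independent noise. Comparisons of this kind underlie the gamma-ratio inequalities of Bustoz and Ismail (1986).

Fix $\beta_1,\beta_2>0$. Put $\beta=\beta_1+\beta_2$, $\omega_i=\beta_i/\beta$, $c=s_1-s_2$ and

$$
F_j(s_1,s_2)=h_{\beta_1+j}(s_1-\theta)\,h_{\beta_2+j}(s_2-\theta),
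$$

where $\theta\in\mathbb R$ is unknown. Call a measure $w$ on $\mathbb R$ *$j$-reducible* if a channel converts a pair with law proportional to $F_j\,w(dc)\,ds_2$ into a point with density proportional to $h_\beta(s-\theta)$.

Finite positive combinations of $j$-reducible measures are $j$-reducible. Indeed, the conditional law of the component label given the pair depends only on $c$, so the channel can sample the label first.

**Lemma A1.** *For nonnegative integers $i,l$ with $i+l=j\ge1$, the measure $|\sinh c|^i\cosh^lc\,dc$ is $j$-reducible. For $(i,l)=(1,0)$, the channel is $s=\omega_1s_1+\omega_2s_2$.*

*Proof.* All masses are finite because $\cosh c\le2\cosh(s_1-\theta)\cosh(s_2-\theta)$. The point mass $\delta_0$ is $j$-reducible for every $j\ge0$, since it gives a shifted $\Lambda(\beta+2j,\beta+2j)$ variable and (3) decreases in $\kappa_\pm$.

*The case $i=0$.* The function $\cosh^jc$ is a positive combination of $e^{(j-2r)c}$ for $0\le r\le j$. Under this weight, $s_1-\theta$ and $s_2-\theta$ are independent, with laws

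$$
\Lambda\bigl(\beta_1+2(j-r),\,\beta_1+2r\bigr)\quad\text{and}\quad\Lambda\bigl(\beta_2+2r,\,\beta_2+2(j-r)\bigr).
$$

At $x>0$, the Lévy density of $\omega_1s_1+\omega_2s_2-\theta$ is $e^{-\beta x}/x$ times

$$
\frac{e^{-2rx/\omega_1}}{1-e^{-2x/\omega_1}}+\frac{e^{-2(j-r)x/\omega_2}}{1-e^{-2x/\omega_2}}
\le1+\frac1{e^{2x/\omega_1}-1}+\frac1{e^{2x/\omega_2}-1}\le\frac1{1-e^{-2x}}.
$$

The first inequality holds because $r\ge1$ or $j-r\ge1$. The second uses $e^{2x/\omega}-1\ge(e^{2x}-1)/\omega$ for $0<\omega\le1$. The negative half-line is identical with $r$ and $j-r$ exchanged. Adding independent noise therefore gives $\Lambda(\beta,\beta)$ shifted by $\theta$.

*The case $i\ge1$.* We use induction on $j$. Write the weight as $|\sinh c|\,W(|c|)$, with $W=\sinh^{i-1}\cosh^l$, and let

$$
w=W(0)\,\delta_0+\tfrac12W'(|c|)\,dc,\qquad W'=(i-1)\sinh^{i-2}\cosh^{l+1}+\,l\sinh^i\cosh^{l-1}.
$$

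If $j=1$, then $w=\delta_0$. Otherwise each nonzero term of $W'$ has total degree $j-1\ge1$. In both cases $w$ is $(j-1)$-reducible.

Put $\alpha_1=\beta_1+j-1$, $\alpha_2=\beta_2+j-1$ and $\alpha=\alpha_1+\alpha_2$. Use the coordinates $c$ and $\bar s=(\alpha_1s_1+\alpha_2s_2)/\alpha$. At fixed $\bar s$,

$$
\partial_cF_{j-1}=-\frac{\alpha_1\alpha_2}{\alpha}\bigl[\tanh(s_1-\theta)-\tanh(s_2-\theta)\bigr]F_{j-1}=-\frac{\alpha_1\alpha_2}{\alpha}\sinh c\;F_j. \tag{4}
$$

The channel keeps $\bar s$. It samples a number from $w$ restricted to $[-|c|,|c|]$, which has mass $W(|c|)$, and gives that number the sign of $c$. Call the result $c'$. On $c'>0$, the unnormalized output law is

$$
2\,w(dc')\,d\bar s\int_{c'}^\infty\sinh c\;F_j\,dc=\frac{2\alpha}{\alpha_1\alpha_2}\,F_{j-1}\big|_{c=c'}\,w(dc')\,d\bar s,
$$

by (4). The same final expression holds on $c'<0$. It also holds at $c'=0$, where both half-lines contribute. The $(j-1)$-reducibility of $w$ completes the induction.

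For $j=1$, we have $c'=0$, and $\bar s=\omega_1s_1+\omega_2s_2$ already has density proportional to $h_\beta(\bar s-\theta)$. ∎

### A.3 Reduction to a geodesic

Let $d\ge2$, $m_i=\beta_i+d-1$ and $M=m_1+m_2$. Let $Y_i\sim Q_A^{m_i}$ be independent. Orient the geodesic $L$ through them at random. Parameterize it by arc length as $\gamma_L$, starting from the point nearest $o=(1,0,\dots,0)$, and write $Y_i=\gamma_L(s_i)$.

The invariant measure on unit tangent vectors is preserved by the geodesic flow, so it factors as $dL\,ds$. Polar coordinates around $Y_2$ turn the product volume into a constant times

$$
|\sinh(s_1-s_2)|^{d-1}\,dL\,ds_1\,ds_2 .
$$

Let $p$ be the distance from $A$ to $L$, attained at $\gamma_L(\theta)$. The hyperbolic Pythagorean theorem gives $\langle A,\gamma_L(s)\rangle=\cosh p\cosh(s-\theta)$. Hence $(L,s_1,s_2)$ has density proportional to $\cosh^{-M}p\;|\sinh c|^{d-1}F_{d-1}$.

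Apply Lemma A1 conditionally on $L$. The output is a unit tangent vector $(L,s)$ whose density with respect to the invariant measure is proportional to

$$
\cosh^{-M}p\;h_\beta(s-\theta). \tag{5}
$$

*Proof of Theorem 3.* For $d=2$, the point $y=\gamma_L(s)$ is the stated geodesic mean, and $M=\beta+2$. Let $r=\operatorname{dist}(A,y)$, and let $\varphi$ be the angle at $y$ between $L$ and the direction of $A$. Then (5) equals $\cosh^{-\beta}r\cosh^{-2}p$, and $\sinh p=\sinh r\,|\sin\varphi|$. Integrating out the direction gives

$$
\cosh^{-\beta}r\int_0^{2\pi}\frac{d\varphi}{1+\sinh^2r\sin^2\varphi}=2\pi\cosh^{-\beta-1}r. \qquad ∎
$$

*Proof of Corollary 4.* Part (a) follows by induction. For (b), the determinant is a Lorentz form on symmetric $2\times2$ matrices. The positive matrices of determinant one form $\mathbb H^2$, and weighted geometric means trace its geodesics.

Write $W=ry$ with $\det y=1$, so that $dW\propto r^2\,dr\,dy$. The Wishart law becomes proportional to $r^{m-1}e^{-r\operatorname{tr}(\Sigma^{-1}y)/2}\,dr\,dy$. Thus $y$ has density proportional to $\operatorname{tr}(\Sigma^{-1}y)^{-m}$, which is $Q_A^m$ with $A=\Sigma/\sqrt{\det\Sigma}$. Theorem 3 applies. ∎

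### A.4 Perpendicular noise

Let $d\ge2$. Take integers $n\ge d$ and $b\ge d-1$, and put $M=n+b$ and $\zeta=e^{-2s}$. Define a probability density on $(0,\infty)$ by

$$
g(s)\propto
\begin{cases}
e^{-(n-1)s}\sinh^{d-2}s, & b=d-1,\\[1mm]
e^{-ns}\sinh^{d-1}s\displaystyle\int_0^1\sigma^{n-1}\bigl[(1-\sigma)(1-\zeta\sigma)\bigr]^{(b-d-1)/2}d\sigma, & b\ge d.
\end{cases} \tag{6}
$$

**Lemma A2.** *Let $S\sim g$, and let $z$ be uniform on the sphere of radius $S$ around $y\in\mathbb H^d$. Then $\mathbb E\langle A,z\rangle^{-M}$ is a constant multiple of $\langle A,y\rangle^{-n}$.*

*Proof.* Take independent $t\sim\lambda_b$ and $B\sim\operatorname{Beta}(b,n)$. By (1) and (2),

$$
\langle A,y\rangle^{-n}=\mathbb E\,\langle A,y\rangle^{-n}\langle A,y+t\rangle^{-b}=\mathbb E\langle A,y+Bt\rangle^{-M}.
$$

Write $\|Bt\|=\tau=\tanh s$. Then $y+Bt=z/\cosh s$, with $z$ uniform at distance $s$ from $y$. It suffices to check that the density of $s$, multiplied by $\cosh^Ms$, is proportional to (6).

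For $b=d-1$, the density of $\tau$ is proportional to $\tau^{d-2}(1-\tau)^{n-1}$. For $b\ge d$, it is proportional to

$$
\tau^{d-1}\int_\tau^1(1-B)^{n-1}(B^2-\tau^2)^{(b-d-1)/2}\,dB.
$$

Substitute $B=1-(1-\tau)\sigma$, which gives $B^2-\tau^2=(1-\tau^2)(1-\sigma)(1-\zeta\sigma)$. In both cases, use $1-\tau=e^{-s}/\cosh s$ and $d\tau=\cosh^{-2}s\,ds$. The powers of $\cosh s$ cancel and leave (6). ∎

**Lemma A3.** *Let $\nu$ be a probability measure on the hyperplane $\{z\in\mathbb H^d:z_d=0\}$. Suppose a random isometry $\Gamma$ has Haar density proportional to $\int\langle A,\Gamma z\rangle^{-M}\nu(dz)$. Let $f$ be the density of $\log z_0$ under $\nu$, and let $\tilde g$ be that of $\log\cosh S$. Assume that $f>0$ on $(0,\infty)$ and that one of the following holds:*

*(i) $f$ is log-convex and $\tilde g/f$ is nondecreasing;*

*(ii) for some $\eta$, the function $e^{\eta v}f(v)$ is nonincreasing and $e^{\eta v}\tilde g(v)$ is nondecreasing.*

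*Then a channel converts $\Gamma$ into a point with law $Q_A^n$.*

*Proof.* We first show that $\tilde g=f*\mu$ for a probability measure $\mu$ on $[0,\infty)$, by an induction of the type used by Kaluza (1928). Let $f_i$ and $g_i$ be the masses that $f$ and $\tilde g$ give to $[i\delta,(i+1)\delta)$. Either hypothesis implies

$$
\chi_i:=g_i/g_{i-1}\ge f_r/f_{r-1},\qquad1\le r\le i.
$$

Under (i), this holds because $(f_i)$ is log-convex and $g_i/f_i$ is nondecreasing. Under (ii), the number $e^{-\eta\delta}$ separates the two sides.

Define $\mu_i$ recursively by $g_i=\sum_{r=0}^if_r\mu_{i-r}$. Then $\mu_0>0$, and

$$
0=g_i-\chi_ig_{i-1}=f_0\mu_i+\sum_{r=1}^i(f_r-\chi_if_{r-1})\mu_{i-r}.
$$

Induction gives $\mu_i\ge0$, and summation gives $\sum\mu_i=1$. The measure with mass $\mu_i$ at $i\delta$ is stochastically smaller than $\tilde g$, so these measures are tight. Any weak limit as $\delta\to0$ is the required $\mu$.

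Choose an independent $R\ge0$ with $\log\cosh R\sim\mu$. Let $\Phi_R$ be the translation by $R$ along the $d$th axis. The isometry group is unimodular, so $\Gamma'=\Gamma\Phi_R$ has Haar density proportional to $\mathbb E\langle A,\Gamma'\Phi_R^{-1}z\rangle^{-M}$, where $z\sim\nu$ is independent of $R$.

Now $\langle o,\Phi_R^{-1}z\rangle=z_0\cosh R$ has the law of $\cosh S$. Averaging $\Gamma'$ on the right over the stabilizer of $o$ therefore gives the expectation in Lemma A2 at $y=\Gamma'o$. Hence $y\sim Q_A^n$. ∎

### A.5 The merging channel

*Proof of the first implication in Theorem 5.* The case $d=1$ follows from $d=2$ by restricting the parameter. By iteration and Theorem 2, it suffices to take $d\ge2$, $k=2$ and $n=M-d+1$. If some $m_i=d-1$, discard that draw. Otherwise $\beta_i=m_i-d+1>0$, and Section A.3 supplies a unit tangent vector with density (5). Here $M=\beta+2(d-1)$.

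Use (6) with $b=d-1$, so that

$$
g(s)\propto e^{-\beta s}(1-e^{-2s})^{d-2},\qquad e^{-2S}\sim\operatorname{Beta}(\beta/2,d-1).
$$

Multiplying an independent $\operatorname{Gamma}(M/2)$ variable by $e^{-2S}$ gives a $\operatorname{Gamma}(\beta/2)$ variable. Consequently $h_\beta(s)\propto\mathbb E\,h_M(s+X)$, where $X=S-S'$ and $S'$ is an independent copy of $S$.

Choose $\Gamma$ uniformly among the isometries that carry the first coordinate direction at $o$ to the output tangent vector. By (5), $\Gamma$ has the density required in Lemma A3, with $\nu$ the law of $(\cosh X,\sinh X,0,\dots,0)$.

We verify condition (i). The density of $|X|$ is

$$
\phi(x)=2\int_0^\infty g(x+s)g(s)\,ds .
$$

Since $g$ is log-concave, $g(x+s)/g(x)$ is nonincreasing in $x$. Thus $g/\phi$ is nondecreasing. The substitution $v=\log\cosh x$ multiplies both densities by $\coth x$, so $\tilde g/f$ is nondecreasing.

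Euler's integral and a quadratic transformation (DLMF 15.6.1 and 15.8.15) give

$$
\phi(x)\propto e^{-\beta x}\,{}_2F_1(\beta,2-d;\beta+d-1;e^{-2x})\propto\operatorname{sech}^\beta x\;{}_2F_1\Bigl(\tfrac\beta2,\tfrac{\beta+1}2;\beta+d-1;\operatorname{sech}^2x\Bigr).
$$

Therefore

$$
f(v)\propto e^{-\beta v}(1-e^{-2v})^{-1/2}\,{}_2F_1\Bigl(\tfrac\beta2,\tfrac{\beta+1}2;\beta+d-1;e^{-2v}\Bigr).
$$

This is a series of exponentials with positive coefficients, so it is log-convex. Lemmas A3 and 1 finish the construction. ∎

### A.6 The two obstructions

*Proof that $n\le M-(k-1)$.* Take $a=\tanh(z/2)e_1$. The density of $P_a^m$ becomes $(\cosh z-x_1\sinh z)^{-m}$. The base equals $\frac12[(1-x_1)e^z+(1+x_1)e^{-z}]$, which has positive real part on the strip $|\operatorname{Im}z|<\pi/2$. The formula therefore defines complex measures that depend holomorphically on $z$ in this strip.

Suppose a channel exists. For each Borel set of outputs, the identity expressing the conversion holds on a real interval of $z$, and hence throughout the strip. Markov kernels do not increase the total variation norm of complex measures. At $z=\mathrm i\tau$, this gives

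$$
N_n(\tau)\le\prod_{i=1}^kN_{m_i}(\tau),\qquad N_m(\tau)=\mathbb E\,(\cos^2\tau+U_1^2\sin^2\tau)^{-m/2},
$$

where $U$ is uniform on $\mathbb S^m$.

Let $\varepsilon=\cos\tau\downarrow0$. The density of $U_1$ is continuous and positive near zero. Hence $N_m\asymp\varepsilon^{-(m-1)}$ for $m\ge2$, and $N_1\asymp\log(1/\varepsilon)$. Comparing powers of $\varepsilon$ gives $n-1\le\sum(m_i-1)$. ∎

*Proof that $n\le M-(d-1)$.* The preceding bound covers $d\le2$, so let $d\ge3$. Theorem 2 gives $(m_1,M-m_1)\succeq_d(m_1,\dots,m_k)$, so we may take $k=2$. Put $\beta_i=m_i-d+1\ge0$, and suppose a channel exists with $n=M-d+1+\gamma$ for some $\gamma>0$. Implied constants below depend only on the dimensions.

We feed the channel an artificial pair of independent inputs. Let $u_1$ and $u_2$ be uniform on the caps $\{e_1^\top u\ge\frac12\}$ and $\{e_1^\top u\le-\frac12\}$ of $\mathbb S^{d-1}$. For $0<\varepsilon_i\le\frac12$, let $X_i$ be uniform on

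$$
C_i(u_i)=\{x\in\mathbb S^{m_i}:\|x-u_i\|\le\varepsilon_i\}.
$$

This cap has measure of order $\varepsilon_i^{m_i}$, and it contains any fixed point with probability $O(\varepsilon_i^{d-1})$. The marginal density of $X_i$ is therefore $O(\varepsilon_i^{-\beta_i})$.

Let $Y$ be the output. Suppose first that $\Pr(e_1^\top Y\le0)\ge\frac12$. Fix a value of $u_1$ for which the conditional probability is at least $\frac12$, and set $a=(1-\varepsilon_1)u_1$.

The density of $P_a^{m_1}$ is at least $(4\varepsilon_1)^{-m_1}$ on $C_1(u_1)$. The density of $P_a^{m_2}$ is at least $(\varepsilon_1/4)^{m_2}$ everywhere. Thus $P_a^{m_1}\otimes P_a^{m_2}$ dominates a constant times $\varepsilon_1^{m_2}\varepsilon_2^{\beta_2}$ times the artificial input law given $u_1$. Applying the channel gives

$$
\varepsilon_1^{m_2}\varepsilon_2^{\beta_2}\lesssim P_a^n\{x:x_1\le0\}\lesssim\varepsilon_1^n .
$$

The last bound holds because $\|x-a\|\ge\frac14$ on that hemisphere. Hence $\varepsilon_2^{\beta_2}\lesssim\varepsilon_1^{\beta_1+\gamma}$.

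If instead $\Pr(e_1^\top Y\ge0)\ge\frac12$, the symmetric argument gives $\varepsilon_1^{\beta_1}\lesssim\varepsilon_2^{\beta_2+\gamma}$. With $\varepsilon_i=\delta^{1/(\beta_i+\gamma)}$, both inequalities fail as $\delta\to0$. This completes the proof of Theorem 5. ∎

### A.7 KL and finite parameter sets

*Proof of Proposition 6.* By the pairwise formula and positive series of Sablica and Hornik (2025), if $\rho$ is the pseudohyperbolic distance between $a$ and $a'$, then

$$
\operatorname{KL}(P_a^1\|P_{a'}^1)=\sum_{j\ge1}\frac{\rho^{2j}}j,\qquad
\operatorname{KL}(P_a^2\|P_{a'}^2)=\sum_{j\ge1}\frac{8j^2}{4j^2-1}\,\frac{\rho^{2j}}j .
$$

The extra factor is at most $8/3$, which proves (a).

For (b), let $C_{aa'}$ be the probability under $a$ that maximum likelihood over the finite set selects $a'$ from $k$ circle draws. Then $C$ tends to the identity as $k\to\infty$. On $\mathbb S^2$, put $r_{a'}=\sum_a(C^{-1})_{a'a}\,q_a$. These functions integrate to one and converge uniformly to $q_{a'}>0$, so they are densities for large $k$. Selecting $a'$ and sampling from $r_{a'}$ gives density $\sum_{a'}C_{aa'}r_{a'}=q_a$.

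Part (c) follows from the first argument in Section A.6, which uses only an interval of concentrations. ∎

### A.8 Three boundary draws

*Proof of Theorem 7.* Theorems 2 and 5 exclude one and two draws, and they exclude every finite number when $d=2$. Let $d\ge3$, $M=3(d-1)$, $n=d$ and $b=2d-3$.

Let $u_1,u_2,u_3$ be unit vectors at mutual angles $2\pi/3$ in the first two coordinates, and put $\xi_i=(1,u_i)$. Isometries act transitively on ordered triples of distinct boundary points, with compact stabilizer. Choose $\Gamma$ uniformly among those that carry the rays of $\xi_1,\xi_2,\xi_3$ to the three draws.

The law of $\Gamma$, multiplied by $\prod_i\langle A,\Gamma\xi_i\rangle^{d-1}$, does not depend on $A$. By Möbius equivariance of the family, this locally finite measure is left invariant. It is therefore a Haar measure. By (2), the Haar density of $\Gamma$ is proportional to

$$
\prod_i\langle A,\Gamma\xi_i\rangle^{-(d-1)}=\mathbb E\langle A,\Gamma(1,T)\rangle^{-M},\qquad T=\sum_i\Delta_iu_i,
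$$

where $\Delta\sim\operatorname{Dirichlet}(d-1,d-1,d-1)$.

Write $\|T\|=\tau=\tanh s$. The density has the form required in Lemma A3, where $\nu$ is the law of $(1,T)\cosh s$ reweighted by $\cosh^Ms$. The reweighted mass is finite by Tonelli's theorem, since $\int\langle A,\Gamma z\rangle^{-M}d\Gamma$ is a positive constant. The support lies in $\{z_d=0\}$ because $d\ge3$.

We have $3\Delta_i=1+2u_i^\top T$. If $\psi$ is three times the angle from $u_1$ to $T$, then

$$
27\Delta_1\Delta_2\Delta_3=\Pi:=1-3\tau^2+2\tau^3\cos\psi .
$$

Inside the unit disk, $\Pi>0$ exactly on the interior of the triangle. With $v=\log\cosh s$, we have $\tau\,d\tau=\cosh^{-2}s\,dv$. Together with (6), this gives

$$
f(v)\propto\cosh^{3d-5}s\int_0^\pi\Pi_+^{\,d-2}\,d\psi,\qquad
\tilde g(v)\propto\zeta^{1/2}(1+\zeta)(1-\zeta)^{d-2}I(\zeta),
$$

where $I(\zeta)=\int_0^1\sigma^{d-1}[(1-\sigma)(1-\zeta\sigma)]^{(d-4)/2}d\sigma$. Note that $e^v=(1+\zeta)/(2\sqrt\zeta)$ and that $\zeta$ decreases in $v$. We verify condition (ii) of Lemma A3.

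*The case $d\ge4$, with $\eta=1$.* The function $e^v\tilde g\propto(1-\zeta^2)^2(1-\zeta)^{d-4}I(\zeta)$ decreases in $\zeta$, so it increases in $v$. Moreover,

$$
e^vf\propto\cosh^{4-d}s\int_0^\pi\Bigl(\frac{\Pi_+}{(1-\tau^2)^2}\Bigr)^{d-2}d\psi .
$$

This is nonincreasing, because

$$
(1-\tau^2)^3\,\partial_\tau\frac{\Pi}{(1-\tau^2)^2}=-2\tau-6\tau^3+(6\tau^2+2\tau^4)\cos\psi\le-2\tau(1-\tau)^3 .
$$

*The case $d=3$, with $\eta=2$.* Here $I\propto{}_2F_1(\frac12,3;\frac72;\zeta)$. Its positive Taylor coefficients satisfy $(j+1)I_{j+1}-jI_j=3I_j/(2j+7)$. Hence $(1-\zeta)I'\le\frac37I$, and

$$
\frac{d}{d\zeta}\log(e^{2v}\tilde g)\le-\frac1{2\zeta}+\frac3{1+\zeta}-\frac4{7(1-\zeta)}=-\frac{43\zeta^2-34\zeta+7}{14\zeta(1-\zeta^2)}<0 .
$$

The last inequality holds because the quadratic has discriminant $-48$. Thus $e^{2v}\tilde g$ increases in $v$.

Next, $e^{2v}f\propto(1-\tau^2)^{-3}\int_0^\pi\Pi_+\,d\psi$. If $\Pi$ is positive for $0\le\psi<\psi_0$ and nonpositive for $\psi_0<\psi\le\pi$, the $\tau$-derivative of this expression is

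$$
6\tau^2(1-\tau^2)^{-4}\bigl[(1+\tau^2)\sin\psi_0-2\tau\psi_0\bigr].
$$

For $\tau\le\frac12$, we have $\psi_0=\pi$, and the bracket is negative. For $\tau>\frac12$, we have $\cos\psi_0=(3\tau^2-1)/(2\tau^3)$, and

$$
\frac{\sin\psi_0}{\psi_0}\le\frac{2+\cos\psi_0}3=\frac{2\tau}{1+\tau^2}-\frac{(1-\tau)^3(4\tau^2+3\tau+1)}{6\tau^3(1+\tau^2)} .
$$

The inequality holds because $\psi-3\sin\psi/(2+\cos\psi)$ vanishes at zero and has derivative $(1-\cos\psi)^2/(2+\cos\psi)^2$. The bracket is again negative, so $e^{2v}f$ decreases.

In both cases Lemma A3 gives a point with law $Q_A^d$, and Lemma 1 converts it into a draw from $P_a^d$. ∎
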